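# How far weak Lipschitz conditions can enlarge the certified convergence ball of inexact Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Li estimated the convergence ball of inexact Newton methods under the radius and center Lipschitz conditions with a nondecreasing $L$ average. We determine how much such estimates can gain over the one given by the ordinary Lipschitz condition, and we bound how far they can be improved.

Fix any norm on $\mathbb R^n$ and a bound $v<1$ for the scaled residuals. For polynomial systems of degree at most $d$, the largest ratio of the radii is asymptotic, as $d\to\infty$, to $\sqrt{d/2}$ for the radius condition ($n\ge2$) and to $\sqrt{(3-v)d/(5+v)}$ for the center condition. Dropping the monotonicity of $L$ in the center condition improves these estimates by a factor of up to $(1+o(1))(3-v)d/(6+2v)$. No estimate that relies on Banach's lemma at the root improves them by more than $1+(3-v)(d-1)/(2-2v)$.

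We also vary the right-hand side of a $C^1$ system with nonsingular derivative on a domain of finite volume. The radius condition with nondecreasing $L$ then gains more than a factor $K$ on at most a fraction $200n^2/K^2$ of the roots. For $n\ge2$ the exponent of $K$ is sharp, and no such bound holds for the center condition.

*MSC:* 65H10; 41A17

*Keywords:* Inexact Newton methods; Convergence ball; Weak Lipschitz condition; Polynomial systems; Bernstein inequality

## 1. Introduction

Let $D\subset\mathbb R^n$ be open, let $f:D\to\mathbb R^n$ be continuously differentiable, and let $x^*$ be a solution of

$$f(x)=0 \tag{1.1}$$

at which $f'(x^*)$ is invertible. We fix a vector norm and use the subordinate matrix norm. An inexact method with scaled residual control computes

$$x_{k+1}=x_k+\Delta_k,\qquad B_k\Delta_k=-f(x_k)+r_k,\qquad \|P_kr_k\|\le\theta_k\|P_kf(x_k)\|, \tag{1.2}$$

with invertible matrices $P_k$. The choice $B_k=f'(x_k)$ gives the inexact Newton method, and $B_k=f'(x_0)$ gives the modified inexact Newton method. Throughout, $v\in[0,1)$ is fixed and $\theta_k\operatorname{cond}(P_kB_k)\le v$.

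The local theory began with Dembo, Eisenstat and Steihaug [3] and was put in affine invariant form by Ypma [12] and Morini [6]. If $f'(x^*)^{-1}f'$ has Lipschitz constant $L$ on the open ball $B(x^*,r)$, the inexact Newton method converges from every point of that ball provided that

$$Lr\le\alpha:=\frac{2(1-v)}{3-v}; \tag{1.3}$$

see [2,4,6]. Chen and Li [2] replaced the Lipschitz condition by Wang's radius and center Lipschitz conditions [10], in which $L$ is a nondecreasing function. Ferreira and Gonçalves [4] treated the radius condition by majorant functions. Weaker monotonicity assumptions on $L$ appear in Wang and Li [11], and Hölder conditions for inexact methods in Li and Shen [5].

The value of these weaker hypotheses is usually shown by examples. Example 5.1 of [2] has an oscillating derivative that satisfies only the center condition. Argyros [1] observed that the ratio of the Lipschitz constant to the center Lipschitz constant can be arbitrarily large. Such examples do not say how much the ball can grow for a given class of systems, or for how many roots it grows. We know of no earlier sharp answer to either question.

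In this paper we compare the best radius that each hypothesis certifies for the same equation. For polynomial systems of degree at most $d$, Section 3 shows that the largest gain over (1.3) is asymptotic to $cd^{1/(1+p)}$ when $u^{1-p}L(u)$ is required to be nondecreasing, $0<p\le1$. We find $c$ for the center condition and, when $n\ge2$, for the radius condition. It depends on neither the norm nor the dimension. Section 4 deduces that the estimates of [2] gain a factor of order $\sqrt d$ at best. They can themselves be improved by a factor of order $d$, and by no more within the range of Banach's lemma.

Section 5 treats general $C^1$ maps and nondecreasing $L$. There the radius condition gives a large gain only at a small fraction of the roots, while the center condition can give an infinite gain at almost every root. For the center condition we always use the criterion of [2, Theorem 3.2]. Section 6 shows that the larger radius stated in [2, Corollary 5.2] is not valid when $v>0$.

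The polynomial bounds rest on M. Riesz's interpolation formula [8]. Related derivative estimates are due to Rahman [7] for curved majorants in one variable and to Sarantopoulos [9] for bounded polynomials on normed spaces.

## 2. Preliminaries

Put $E(x)=f'(x^*)^{-1}f'(x^*+x)-I$, and let $B(x^*,r)\subset D$. The ordinary Lipschitz condition, with a constant $L>0$, is

$$\|E(x)-E(y)\|\le L\|x-y\|,\qquad \|x\|,\|y\|<r. \tag{2.1}$$

For a positive integrable function $L$ on $(0,r)$, write $\omega(t)=\int_0^tL(u)\,du$. The radius and center Lipschitz conditions with the $L$ average are

$$\|E(x)-E(\tau x)\|\le\int_{\tau\|x\|}^{\|x\|}L(u)\,du,\qquad \|x\|<r,\quad 0\le\tau\le1, \tag{2.2}$$

$$\|E(x)\|\le\omega(\|x\|),\qquad \|x\|<r. \tag{2.3}$$

The corresponding convergence criteria are (3.2) and (3.6) of [2]. After clearing denominators they read

$$\frac{1+v}{r}\int_0^ruL(u)\,du+(1-v)\,\omega(r)\le1-v, \tag{2.4}$$

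$$\frac{1+v}{r}\int_0^r\omega(u)\,du+2\,\omega(r)\le1-v. \tag{2.5}$$

Let $\mathcal L_0$ consist of all positive integrable $L$. For $0<p\le1$, let $\mathcal L_p$ consist of those for which $u^{1-p}L(u)$ is nondecreasing. The class used in [2] is $\mathcal L_1$. We define three *certified radii*, with $\sup\emptyset=0$:

- $R^{\rm Lip}$ is the supremum of all $r$ for which (2.1) and (1.3) hold with some constant $L$.
- $R_p^{\rm rad}$, for $0<p\le1$, is the supremum of all $r$ for which (2.2) and (2.4) hold with some $L\in\mathcal L_p$.
- $R_p^{\rm cen}$, for $0\le p\le1$, is the supremum of all $r$ for which (2.3) and (2.5) hold with some $L\in\mathcal L_p$.

For constant $L$, (2.4) is (1.3), so $R^{\rm Lip}\le R_1^{\rm rad}$. Replacing $f$ by $x\mapsto f(x^*+rx)$ and $L(u)$ by $rL(ru)$ divides every radius by $r$. We use this to normalize $r=1$.

The first lemma justifies the word "certified". Its proof is the standard argument of [2,10,11].

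**Lemma 2.1.** *The inexact Newton method converges to $x^*$ if $\|x_0-x^*\|<R_p^{\rm rad}$. Both it and the modified method converge to $x^*$ if $\|x_0-x^*\|<R_p^{\rm cen}$.*

**Proof.** Take an admissible pair $(r,L)$ with $0<t=\|x_0-x^*\|<r$. Suppose that $x=x_k-x^*$ has norm at most $t$, and write $B_k=f'(x^*+y)$, so that $\|y\|\le t$. Set

$$J=I+E(y),\qquad g=\int_0^1E(\tau x)x\,d\tau,\qquad w=B_k^{-1}f(x_k)=J^{-1}(x+g).$$

Banach's lemma gives $\|J^{-1}\|\le1/(1-\omega(t))$, and (1.2) gives $\|B_k^{-1}r_k\|\le v\|w\|$. Hence

$$\|x_{k+1}-x^*\|\le\|x-w\|+v\|w\|,\qquad x-w=J^{-1}(E(y)x-g).$$

Under (2.2) with $y=x$, we have $\|E(x)x-g\|\le\int_0^{\|x\|}uL(u)\,du$, and $uL(u)$ is nondecreasing. Under (2.3), we have $\|g\|\le\|x\|\,t^{-1}\int_0^t\omega$. Thus $\|x_{k+1}-x^*\|\le q\|x\|$, where, respectively,

$$q=v+\frac{(1+v)\int_0^tuL(u)\,du}{t(1-\omega(t))}\qquad\text{or}\qquad q=\frac{v+\omega(t)+(1+v)t^{-1}\int_0^t\omega}{1-\omega(t)}.$$

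The left sides of (2.4) and (2.5) increase strictly with $r$, so $q<1$. Induction finishes the proof. □

We shall use the constants

$$\beta_p=\frac{(1+p)(1-v)}{3+v+2p},\qquad \gamma_p=\frac{p(1-v)}{1-v+2p}.$$

Note that $2\gamma_1=\alpha$ and $\beta_1<\alpha$. For $r=1$ and $p>0$, equality holds in (2.5) when $\omega(u)=\beta_pu^p$, and in (2.4) when $L(u)=(1+p)\gamma_pu^{p-1}$.

**Lemma 2.2.** *Let $r=1$, $L\in\mathcal L_p$ and $0<t<1$. If $0\le p\le1$ and (2.5) holds, then*

$$\omega(t)\le\frac{\beta_p\,t^p}{1-t}. \tag{2.6}$$

*If $0<p\le1$ and (2.4) holds, then*

$$tL(t)\le\frac{(1+p)\gamma_p\,t^p}{1-t^p}. \tag{2.7}$$

**Proof.** The function $\omega(t)/t^p$ is nondecreasing. This is clear for $p=0$, and for $p>0$ the function equals $\int_0^1(\tau t)^{1-p}L(\tau t)\tau^{p-1}d\tau$. Restricting the integral in (2.5) to $[t,1]$ gives

$$1-v\ge\frac{\omega(t)}{t^p}\left[(1+v)\frac{1-t^{1+p}}{1+p}+2\right]\ge\frac{\omega(t)}{t^p}\,(1-t)\,\frac{3+v+2p}{1+p}.$$

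Likewise $uL(u)\ge tL(t)(u/t)^p$ for $u\ge t$, so (2.4) gives

$$1-v\ge\frac{tL(t)}{t^p}\left[(1+v)\frac{1-t^{1+p}}{1+p}+(1-v)\frac{1-t^p}{p}\right]\ge\frac{tL(t)}{t^p}\,(1-t^p)\,\frac{1-v+2p}{p(1+p)}.\qquad\square$$

For a matrix-valued map $H$, put $\|H'(x)\|=\max_{\|h\|=1}\|H'(x)h\|$. We use the convention $0^0=1$.

**Lemma 2.3.** *Let $H$ be a matrix-valued polynomial on $\mathbb R^n$ of degree at most $m$, where $m\ge1$. Let $a,M\ge0$, $0\le p\le1$ and $0<\sigma\le1$, and suppose that*

$$\|H(y)\|\le a\|y\|^p+M\|y\|^2,\qquad \|y\|\le\sigma.$$

*Then, for $\|x\|\le s<\sigma$,*

$$\|H'(x)\|\le\frac{am\,(s+\lambda_m)^p+2M(ms^2+1)}{\sigma-s},\qquad \lambda_m=\frac{2+\ln m}{m}. \tag{2.8}$$

**Proof.** Riesz's formula [8] states that every trigonometric polynomial $T$ of degree at most $m$ satisfies

$$T'(0)=\sum_{j=1}^{2m}(-1)^{j+1}c_jT(\vartheta_j),\qquad \vartheta_j=\frac{(2j-1)\pi}{2m},\qquad c_j=\frac1{4m\sin^2(\vartheta_j/2)}.$$

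Taking $T(\vartheta)=\sin m\vartheta$ shows that $\sum c_j=m$. Moreover,

$$\sum_{j=1}^{2m}c_j\sin^2\vartheta_j=\frac1m\sum_{j=1}^{2m}\cos^2\frac{\vartheta_j}2=1,$$

$$\sum_{j=1}^{2m}c_j|\sin\vartheta_j|=\frac1m\sum_{j=1}^m\cot\frac{\vartheta_j}2\le\frac4\pi\sum_{j=1}^m\frac1{2j-1}\le\frac4\pi\Big(1+\frac{\ln m}2\Big)\le m\lambda_m.$$

For a unit vector $h$, apply the formula entrywise to $T(\vartheta)=H(x+(\sigma-s)h\sin\vartheta)$. The argument of $H$ has norm at most $\min\{\sigma,s+|\sin\vartheta|\}$. Therefore

$$(\sigma-s)\|H'(x)h\|\le a\sum_jc_j(s+|\sin\vartheta_j|)^p+2M\sum_jc_j(s^2+\sin^2\vartheta_j).$$

Jensen's inequality with the weights $c_j/m$, applied to the first sum, gives (2.8). □

**Lemma 2.4.** *For $0<p\le1$ and every integer $k\ge1$ there is a polynomial $U$ of degree at most $2k$ such that, for $|u|\le1$,*

$$\max\{0,\,|u|^p-8k^{-p}\}\le U(u)\le|u|^p,\qquad |U'(u)|\le10k|u|^p. \tag{2.9}$$

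**Proof.** The binomial series gives $(1-z)^{p/2}=\sum_{i\ge1}b_i(1-z^i)$ on $[-1,1]$, with $b_i>0$ and $\sum b_i=1$. Put $z=\cos2\vartheta$. Each $z^i$ is a convex combination of the functions $\cos2j\vartheta$, $0\le j\le i$. Hence

$$|\sin\vartheta|^p=\sum_{j\ge1}a_j(1-\cos2j\vartheta),\qquad a_j\ge0.$$

For $j\ge i$, the mean of $1-\cos2j\vartheta$ over $[0,1/i]$ is at least $1/2$. Averaging the identity over this interval gives $\sum_{j\ge i}a_j\le2i^{-p}$. It follows that

$$\sum_{j=1}^kj^{1+p}a_j=\sum_{i=1}^k\big(i^{1+p}-(i-1)^{1+p}\big)\sum_{j=i}^ka_j\le4k.$$

With $u=2\sin\vartheta$ and $|\vartheta|\le\pi/6$, define $U(u)=2^p\sum_{j=1}^ka_j(1-\cos2j\vartheta)$. This is a polynomial in $u$ of degree at most $2k$, and the tail estimate gives the bounds on $U$. Finally, $|\sin2j\vartheta|\le\min\{1,j|u|\}\le(j|u|)^p$, so

$$|U'(u)|\le\frac{2^p}{\cos\vartheta}\sum_{j=1}^kja_j|\sin2j\vartheta|\le\frac{16}{\sqrt3}\,k|u|^p\le10k|u|^p.\qquad\square$$

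## 3. Certified radii for polynomial systems

Let $\mathcal P_d$ be the set of pairs $(f,x^*)$ in which $f:\mathbb R^n\to\mathbb R^n$ is a nonaffine polynomial map of total degree at most $d$ and $x^*$ is a nonsingular zero. Each criterion above forces $\|E\|\le1$ on its ball, so the certified radii of such a pair are finite. They are also positive. The largest gains are

$$G_p^{\rm cen}(d)=\sup_{\mathcal P_d}\frac{R_p^{\rm cen}}{R^{\rm Lip}},\qquad G_p^{\rm rad}(d)=\sup_{\mathcal P_d}\frac{R_p^{\rm rad}}{R^{\rm Lip}}.$$

Put $\Lambda(s)=s\max_{\|x\|\le s}\|E'(x)\|$. This function is nondecreasing, so

$$\Lambda(s)\le\alpha\ \Rightarrow\ R^{\rm Lip}\ge s,\qquad\quad \Lambda(s)>\alpha\ \Rightarrow\ R^{\rm Lip}\le s. \tag{3.1}$$

The examples use Chebyshev polynomials $T_N$ of odd degree, for which $T_N(\sin\vartheta)=\pm\sin N\vartheta$. Thus $|T_N(t)|\le\min\{1,N|t|\}$ on $[-1,1]$, and $|T_N'(0)|=N$. Consecutive zeros are at most $\pi/N$ apart, and $|T_N'|\ge N$ at each zero.

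**Theorem 3.1.** *Let $0\le p\le1$. As $d\to\infty$,*

$$G_p^{\rm cen}(d)=(1+o(1))\left(\frac{(1+p)(3-v)}{2(3+v+2p)}\,d\right)^{1/(1+p)}, \tag{3.2}$$

*uniformly over all $n\ge1$ and all norms on $\mathbb R^n$.*

**Proof.** The coefficient of $d$ in (3.2) is $\beta_p/\alpha$. For a fixed $c>0$ put $s=cd^{-1/(1+p)}$. It suffices to prove, for large $d$, that $G_p^{\rm cen}(d)\le1/s$ if $\beta_pc^{1+p}<\alpha$, and that $G_p^{\rm cen}(d)\ge1/s$ if $\beta_pc^{1+p}>\alpha$.

*Upper bound.* Let $\beta_pc^{1+p}<\alpha$. Choose $\eta\in(0,1/2)$ so small that $\sigma=1-\eta$ and $a=\beta_p/(1-\eta)$ satisfy $ac^{1+p}/\sigma<\alpha$.

Take any pair in $\mathcal P_d$ and any admissible $(r,L)$, normalized to $r=1$. Applying (2.6) separately on $(0,\eta]$ and $[\eta,\sigma]$ gives

$$\|E(y)\|\le a\|y\|^p+M\|y\|^2\quad(\|y\|\le\sigma),\qquad M=\beta_p\eta^{-3}.$$

By Lemma 2.3 with $m=d$,

$$\Lambda(s)\le\frac{ads\,(s+\lambda_d)^p+2M(ds^3+s)}{\sigma-s}.$$

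Here $ds^{1+p}=c^{1+p}$ and $ds^3+s\to0$. Also $(1+\lambda_d/s)^p\to1$, trivially if $p=0$ and because $\lambda_d=o(s)$ if $p>0$. The right side therefore tends to $ac^{1+p}/\sigma<\alpha$. It does not depend on $f$, $L$, $n$ or the norm. By (3.1), $r/R^{\rm Lip}\le1/s$ for large $d$.

*Lower bound for $p>0$.* Let $\beta_pc^{1+p}>\alpha$. Choose integers $k=k(d)$ with

$$k/d\to0,\qquad ks\to\infty. \tag{3.3}$$

Let $U$ be given by Lemma 2.4, and let $N$ be the largest odd integer not exceeding $d-2k-1$. Then $N/d\to1$. Choose a vector $e$ and a linear functional $\ell$ with $\|e\|=\|\ell\|=\ell(e)=1$, and set

$$f(x)=x+\beta_p\,e\int_0^{\ell(x)}U(t)T_N(t)\,dt,\qquad x^*=0.$$

This map has degree at most $d$, and $f'(0)=I$. For $\|x\|\le1$,

$$\|E(x)\|=\beta_p\,|(UT_N)(\ell(x))|\le\beta_p\|x\|^p.$$

Hence $R_p^{\rm cen}\ge1$. Take a zero $t\in[s-\pi/N,s]$ of $T_N$. By (3.3), $t/s\to1$, and then (2.9) gives $U(t)=(1+o(1))s^p$. Consequently

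$$\Lambda(s)\ge s\|E'(te)e\|=s\beta_pU(t)|T_N'(t)|\ge(1+o(1))\beta_pc^{1+p}.$$

This exceeds $\alpha$ for large $d$, so $R^{\rm Lip}\le s$.

*Lower bound for $p=0$.* Let $N$ be the largest odd integer not exceeding $d-1$. For $a>0$ set

$$f_a(x)=x+a\,e\int_0^{\ell(x)}T_N(t)\,dt,\qquad x^*=0. \tag{3.4}$$

Then $\|E(x)\|\le a\min\{1,N\|x\|\}$ on the unit ball, and $\|E'(0)\|=aN$. The latter gives $R^{\rm Lip}\le\alpha/(aN)$.

For $a<\beta_0$, condition (2.3) holds with $r=1$ and $L=aN\mathbf 1_{(0,1/N)}+\beta_0-a$. Since $\omega\le\beta_0$, (2.5) holds too. Thus $R_0^{\rm cen}\ge1$. Letting $a\uparrow\beta_0$ gives $G_0^{\rm cen}(d)\ge\beta_0N/\alpha$, as required. □

**Theorem 3.2.** *Let $0<p\le1$. As $d\to\infty$,*

$$G_p^{\rm rad}(d)=(1+o(1))\left(\frac{p(3-v)}{2(1-v+2p)}\,d\right)^{1/(1+p)}, \tag{3.5}$$

*uniformly over all $n\ge2$ and all norms on $\mathbb R^n$.*

**Proof.** The coefficient of $d$ in (3.5) is $\gamma_p/\alpha$. Again put $s=cd^{-1/(1+p)}$.

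*Upper bound.* Let $\gamma_pc^{1+p}<\alpha$, and take an admissible $(r,L)$ with $r=1$. Consider the radial derivative $H(x)=E'(x)x$, which is a polynomial of degree less than $d$. Since $E(0)=0$,

$$E(x)=\int_0^1H(\tau x)\,\frac{d\tau}\tau,\qquad E'(x)=\int_0^1H'(\tau x)\,d\tau. \tag{3.6}$$

As $uL(u)$ is nondecreasing, the right side of (2.2) is at most $\|x\|L(\|x\|)\ln(1/\tau)$. Dividing by $1-\tau$ and letting $\tau\uparrow1$ gives $\|H(x)\|\le\|x\|L(\|x\|)$ for $0<\|x\|<1$.

Choose $\eta\in(0,1/2)$ so small that $\sigma=1-\eta$ and $a=(1+p)\gamma_p/(1-\eta^p)$ satisfy $ac^{1+p}<(1+p)\sigma\alpha$. By (2.7), $H$ meets the hypothesis of Lemma 2.3 with $M=(1+p)\gamma_p/(\eta^2(1-\sigma^p))$. Apply that lemma at $\tau x$, with $\tau s$ in place of $s$, and insert the result in (3.6). This yields

$$\Lambda(s)\le\frac{ads\int_0^1(\tau s+\lambda_d)^p\,d\tau+2M(ds^3+s)}{\sigma-s}\ \longrightarrow\ \frac{ac^{1+p}}{(1+p)\sigma}<\alpha.$$

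Hence $G_p^{\rm rad}(d)\le1/s$ for large $d$.

*Lower bound.* Let $\gamma_pc^{1+p}>\alpha$, and take $k$, $U$ and $N$ as in the case $p>0$ of the preceding proof. Because $n\ge2$, there are unit vectors $e,h$ and linear functionals $\ell_1,\ell_2$ of norm one with

$$\ell_1(e)=1,\qquad \ell_2(e)=0,\qquad \ell_2(h)=1.$$

Put $Q(w)=\int_0^wT_N(t)\,dt$, so that $Q(0)=Q'(0)=0$. For $N\ge3$, a primitive of $T_N$ is $\frac12\big(\frac{T_{N+1}}{N+1}-\frac{T_{N-1}}{N-1}\big)$, and so $|Q|\le3/N$ on $[-1,1]$. Define

$$\psi(x)=U(\ell_1(x))\,Q(\ell_2(x)),\qquad \phi(x)=\int_0^1\psi(\xi x)\,\frac{d\xi}{\xi^2}.$$

Since $\psi$ has no constant or linear term, $\phi$ is a polynomial of degree at most $d$ with no such terms. Differentiation gives

$$\phi'(x)-\phi'(\tau x)=\int_\tau^1\psi'(\xi x)\,\frac{d\xi}\xi,\qquad \phi''(x)=\int_0^1\psi''(\xi x)\,d\xi. \tag{3.7}$$

By (2.9), $\|\psi'(x)\|\le(1+30k/N)\|x\|^p$ on the unit ball. Set

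$$f(x)=x+\kappa\,\phi(x)\,e,\qquad \kappa=\frac{(1+p)\gamma_p}{1+30k/N},\qquad x^*=0.$$

The first identity in (3.7) gives (2.2) with $r=1$ and $L(u)=(1+p)\gamma_pu^{p-1}$. Thus $R_p^{\rm rad}\ge1$.

On the line spanned by $e$ we have $\ell_2=0$, so $\psi''(te)[h,h]=U(t)T_N'(0)$. The second identity in (3.7) now gives

$$\Lambda(s)\ge s\kappa N\int_0^1U(\xi s)\,d\xi\ge s\kappa N\Big(\frac{s^p}{1+p}-8k^{-p}\Big)\ \longrightarrow\ \gamma_pc^{1+p}>\alpha.$$

Hence $R^{\rm Lip}\le s$ for large $d$. □

**Remark 3.1.** For $p>0$ the extremal examples use a multiple of $u^{p-1}$ as $L$. So (3.2) and (3.5) remain true if only these Hölder averages are admitted. In particular, nondecreasing averages and constant averages have the same largest gain to leading order.

## 4. Applications

We first take $p=1$, which is the setting of [2].

**Corollary 4.1.** *For every norm, as $d\to\infty$,*

$$G_1^{\rm rad}(d)\sim\sqrt{\frac d2}\quad(n\ge2),\qquad G_1^{\rm cen}(d)\sim\sqrt{\frac{3-v}{5+v}\,d}\quad(n\ge1). \tag{4.1}$$

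*Moreover, let $d\ge2$, and let $r$ be certified with a constant $L$ for a pair in $\mathcal P_d$, as in [2, Corollaries 4.1 and 4.2]. Then*

$$r\le\big(\sqrt{\mu d}+3+\ln d\big)R^{\rm Lip}, \tag{4.2}$$

*where $\mu=1/2$ for the radius condition and $\mu=(3-v)/(5+v)$ for the center condition.*

**Proof.** Only (4.2) needs proof. Normalize $r=1$. Then $L\le\alpha$ in the radius case, and $L\le\beta_1=\mu\alpha$ in the center case. Use Lemma 2.3 with $p=\sigma=1$ and $M=0$, together with (3.6) in the radius case. In both cases, with $b=2+\ln d$,

$$\Lambda(1/z)\le\alpha\,\frac{\mu d+bz}{z(z-1)},\qquad z>1.$$

For $z=\sqrt{\mu d}+b+1$ the right side is at most $\alpha$. Apply (3.1). □

Next we ask how far the estimates of [2] can be improved. Put

$$R^{\rm CL}=\max\{R_1^{\rm rad},R_1^{\rm cen}\},\qquad R^{\rm B}=\sup\{r:\ \|E(x)\|\le1\ \text{for}\ \|x\|<r\}.$$

Suppose a convergence theorem obtains the invertibility of $f'$ on its ball from Banach's lemma at $x^*$, that is, from $\|E\|<1$. Then it certifies a radius of at most $R^{\rm B}$, whatever its other hypotheses are.

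**Corollary 4.2.** *For every $n\ge1$ and every norm,*

$$\sup_{\mathcal P_d}\frac{R_0^{\rm cen}}{R^{\rm CL}}\sim\frac{3-v}{2(3+v)}\,d\qquad(d\to\infty), \tag{4.3}$$

*and for every $d\ge2$,*

$$\frac{d-2}\alpha\le\sup_{\mathcal P_d}\frac{R^{\rm B}}{R^{\rm CL}}\le\sup_{\mathcal P_d}\frac{R^{\rm B}}{R^{\rm Lip}}\le1+\frac{d-1}\alpha. \tag{4.4}$$

**Proof.** Since $R^{\rm CL}\ge R^{\rm Lip}$, Theorem 3.1 gives the upper bound in (4.3). For the upper bound in (4.4), normalize $R^{\rm B}=1$. Lemma 2.3 with $p=M=0$, $a=\sigma=1$ and $m=d-1$ gives $\Lambda(s)\le(d-1)s/(1-s)$. The right side equals $\alpha$ when $1/s=1+(d-1)/\alpha$.

For the lower bounds use the maps (3.4), for which $\|E(te)\|=aNt+o(t)$ as $t\downarrow0$. Any nondecreasing $L$ in (2.2) or (2.3) must then satisfy $L\ge aN$. Criteria (2.4) and (2.5) give

$$R^{\rm CL}\le\frac{\max\{\alpha,\beta_1\}}{aN}=\frac\alpha{aN}.$$

We have $R_0^{\rm cen}\ge1$ for every $a<\beta_0$, and $R^{\rm B}\ge1$ for $a=1$. Since $N\ge d-2$, both lower bounds follow. □

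**Remark 4.1.** For Newton's method ($v=0$), the radius $R^{\rm CL}$ can be improved by a factor of up to about $d/2$ by admitting nonmonotone $L$ in the center condition. No argument confined to the ball of radius $R^{\rm B}$ improves it by more than about $3d/2$. Table 1 gives the constants for other values of $v$.

**Table 1.** Limits as $d\to\infty$ for $n\ge2$.

| $v$ | $G_1^{\rm rad}/\sqrt d$ | $G_1^{\rm cen}/\sqrt d$ | $d^{-1}\sup R_0^{\rm cen}/R^{\rm CL}$ | $d^{-1}\sup R^{\rm B}/R^{\rm CL}$ |
|---|---|---|---|---|
| 0 | 0.7071 | 0.7746 | 0.5000 | 1.50 |
| 0.2 | 0.7071 | 0.7338 | 0.4375 | 1.75 |
| 0.5 | 0.7071 | 0.6742 | 0.3571 | 2.50 |
| 0.9 | 0.7071 | 0.5966 | 0.2692 | 10.50 |

## 5. Certified radii under a varying right-hand side

In this section $f$ is any $C^1$ map whose derivative is invertible throughout $D$. Each $z\in D$ is a root of the equation $f(x)=f(z)$. We write $R^{\rm Lip}(z)$, $R_1^{\rm rad}(z)$ and $R_1^{\rm cen}(z)$ for its certified radii, and $\operatorname{vol}$ for Lebesgue outer measure.

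**Theorem 5.1.** *Let $D\subset\mathbb R^n$ be open with finite volume, and let the norm be arbitrary.*

*(a) For every $K>0$,*

$$\operatorname{vol}\{z\in D:\ R_1^{\rm rad}(z)>KR^{\rm Lip}(z)\}\le\frac{200\,n^2}{K^2}\operatorname{vol}D. \tag{5.1}$$

*(b) The set $S=\{z\in D:\ R_1^{\rm rad}(z)>0=R^{\rm Lip}(z)\}$ is nowhere dense and lies in a countable union of hyperplanes.*

**Proof.** Let $\rho(z)$ be the supremum of all $r>0$ such that $B(z,r)\subset D$ and

$$\big\|f'(z)^{-1}\big(f'(x)-f'(z+\tau(x-z))\big)\big\|\le\frac{2\alpha}r(1-\tau)\|x-z\| \tag{5.2}$$

for $x\in B(z,r/2)$ and $0\le\tau\le1$. Put $\rho(z)=0$ if there is no such $r$.

After rescaling, (2.7) with $p=1$ reads $L(u)\le\alpha/(r-u)$. Therefore $\rho\ge R_1^{\rm rad}$. The function $\rho$ is bounded because $D$ has finite volume. Its defining conditions persist under limits $(z_j,r_j)\to(z,r)$ with $z\in D$ and $r>0$. So $\rho$ is upper semicontinuous, and the supremum is attained when it is positive.

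Both parts use the following identity. If $y-x=\lambda(z-z')$ with $\lambda>0$, and $\tau=1/(1+\lambda)$, then

$$z+\tau(x-z)=z'+\tau(y-z'),\qquad 1-\tau\le\lambda. \tag{5.3}$$

Thus radius conditions at two centers control the variation of $f'$ in the direction joining them.

(a) We may assume $K\ge6n$, since otherwise (5.1) is trivial. By Auerbach's lemma there is a basis of unit vectors $e_1,\dots,e_n$ such that $|h_i|\le\|h\|$ whenever $h=\sum h_ie_i$. Put $s(z)=\rho(z)/K$. Let $S_i$ be the set of $z$ with $\rho(z)>0$ for which some $x,y\in B(z,s(z))$, with $y-x$ parallel to $e_i$, satisfy

$$\|f'(z)^{-1}(f'(y)-f'(x))\|>\frac{\alpha}{n\,s(z)}\,\|y-x\|. \tag{5.4}$$

This is an open condition on $(z,\rho(z))$, so $S_i$ is a Borel set.

Suppose that $\rho(z)>0$ and $z$ lies in no $S_i$. Moving along one coordinate at a time shows that $f'(z)^{-1}f'$ is locally Lipschitz in $B(z,s(z))$ with constant $\alpha/s(z)$. By convexity it has this constant on the whole ball. Hence $R^{\rm Lip}(z)\ge s(z)\ge R_1^{\rm rad}(z)/K$. So the set in (5.1) is contained in $S_1\cup\dots\cup S_n$.

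Now take distinct $z,z'\in S_i$ on a line parallel to $e_i$, and put $\delta=\|z-z'\|$ and $\eta=10n/K^2$. We claim that

$$\delta\le\tfrac14\max\{\rho(z),\rho(z')\}\quad\Longrightarrow\quad\delta\le\eta\min\{\rho(z),\rho(z')\}. \tag{5.5}$$

To prove this, assume $\rho(z)\le\rho(z')$ and write $s=s(z)$. Condition (5.2) at $z'$, with $\tau=0$, gives $\|f'(z')^{-1}f'(z)-I\|\le\alpha/2\le1/3$. Hence $\|f'(z)^{-1}f'(z')\|\le3/2$.

Take $x,y$ as in (5.4), ordered so that $y-x=\lambda(z-z')$ with $\lambda>0$. We have $\|x-z\|<s<\rho(z)/2$ and $\|y-z'\|<s+\delta<\rho(z')/2$. Combining (5.2) at both centers with (5.3) gives

$$\frac{\alpha\lambda\delta}{ns}<\lambda\left(\frac{2\alpha s}{\rho(z)}+\frac{3\alpha(s+\delta)}{\rho(z')}\right)\le\frac{\alpha\lambda(5s+3\delta)}{\rho(z)}.$$

Thus $(K/n-3)\delta<5s$. Since $K/n-3\ge K/(2n)$, claim (5.5) follows.

Fix a line parallel to $e_i$, and measure length on it with the norm. For each point $z\in S_i$ on the line, let $I_z\subset D$ be the interval of the line with center $z$ and length $\rho(z)/10$. By Vitali's covering lemma, there is a countable disjoint subfamily whose fivefold enlargements cover all these points. By (5.5), the points of $S_i$ in the enlargement of $I_z$ lie within $\eta\rho(z)$ of $z$. Their measure is therefore at most $20\eta$ times the length of $I_z$.

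Summing over the subfamily and applying Fubini's theorem gives $\operatorname{vol}S_i\le20\eta\operatorname{vol}D$. Summing over $i$ gives (5.1).

(b) For $z\in S$ put $B_z=B(z,\rho(z)/2)$. If $x,y\in B_z\cap B_{z'}$ and $y-x=\lambda(z-z')$ with $\lambda>0$, then (5.2) and (5.3) give

$$\|f'(y)-f'(x)\|\le\alpha\big(\|f'(z)\|+\|f'(z')\|\big)\lambda.$$

Suppose a point lies in $n+1$ of these balls with affinely independent centers. Near that point $f'$ is Lipschitz in $n$ independent directions, and hence Lipschitz. Such a point is not in $S$.

For $x\in S$, let $A(x)$ be the affine hull of $\{z\in S:\ x\in B_z\}$. Then $x\in A(x)$ and $\dim A(x)\le n-1$. Let $S^{(k)}$ be the set of $x\in S$ with $\dim A(x)=k$.

Given $x\in S^{(k)}$, choose $k+1$ centers that span $A(x)$ and whose balls contain $x$. The intersection $V$ of these balls is a neighborhood of $x$. If $y\in S^{(k)}\cap V$, then $A(y)\supset A(x)$ and the dimensions agree, so $y\in A(x)$.

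Thus $S^{(k)}$ lies in a hyperplane near each of its points. It is therefore nowhere dense, and by Lindelöf's theorem countably many hyperplanes cover it. The same holds for $S=S^{(0)}\cup\dots\cup S^{(n-1)}$. □

The next theorem shows that the exponent of $K$ in (a) and the dimension $n-1$ in (b) are best possible, and that both statements fail for the center condition.

**Theorem 5.2.** *Let $n\ge2$, and let $D$ be the open unit ball of any norm on $\mathbb R^n$. In each statement below, $f$ can be chosen with $\|f'-I\|\le1/2$.*

*(a) There is $c>0$, depending on the norm and on $v$, such that for every large $K$ some smooth $f$ satisfies $\operatorname{vol}\{R_1^{\rm rad}>KR^{\rm Lip}\}\ge cK^{-2}$.*

*(b) For some $C^1$ map $f$ and some hyperplane $\Pi$ through $0$, we have $R_1^{\rm rad}>0=R^{\rm Lip}$ on $D\cap\Pi$ outside a set of Hausdorff dimension zero.*

*(c) For some $C^1$ map $f$, we have $R_1^{\rm cen}>0=R_1^{\rm rad}=R^{\rm Lip}$ almost everywhere in $D$.*

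**Proof.** Write $x=(y,w)$ and $z=(\bar y,\bar w)$ in $\mathbb R^{n-1}\times\mathbb R$. Let $\Pi=\{w=0\}$, and let $|\cdot|$ be the Euclidean norm. The positive constants $c,C$ below may depend on the given norm and on $v$. Each example has the form $f(x)=x+\phi(x)e$ with a unit vector $e$ and a scalar function $\phi$.

(a) Let $A$ be smooth and $1$-periodic, with $A=0$ on $[0,3/4]$ and $A(7/8)=1$. Let $W$ be smooth and supported in $[-1,1]$, with $W''(0)=1$. For small $\delta>0$ put

$$\phi(x)=\delta^3A(y_1/\delta)\,W(w/\delta^2).$$

Then $\phi'=O(\delta)$ and $\partial_w^2\phi=O(1/\delta)$, and all other second derivatives are $O(1)$.

Let $Z$ be the set of $z$ such that $\|z\|<1/2$, $|\bar w|\le\delta^2$, and the fractional part of $\bar y_1/\delta$ lies in $[1/4,1/2]$. Then $\operatorname{vol}Z\ge c\delta^2$, and $f'=I$ on $Z$. For $z\in Z$ and $x\in\operatorname{supp}\phi$ we have $|x-z|\ge\delta/4$ and $|w-\bar w|\le2\delta^2$. Hence

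$$|\phi''(x)(x-z)|\le C\big(|x-z|+|w-\bar w|/\delta\big)\le9C|x-z|.$$

Integrating along rays from $z$ gives the radius condition with a constant independent of $\delta$. So $R_1^{\rm rad}(z)\ge c$.

On the other hand, $\partial_w^2\phi=1/\delta$ at some point within $C\delta$ of $z$. Any ball about $z$ containing this point needs a Lipschitz constant of at least $c/\delta$. Hence $R^{\rm Lip}(z)\le C\delta$. Now take $\delta$ to be a small fixed multiple of $1/K$.

(b) and (c). Let $(q_j)_{j\ge1}$, with $q_j=(y^j,w^j)$, be dense in $\Pi$ for (b) and dense in $\mathbb R^n$ for (c). Take a smooth function $b$ supported in the Euclidean unit ball, with $|\partial_wb|\le1=\partial_wb(0)$. Any nonzero bump function has this form after translation and scaling. With $\delta_j=2^{-j}$ and $0<\varepsilon_j\le\delta_j$, put

$$\phi_j(x)=\delta_j\varepsilon_j\,b\Big(\frac{y-y^j}{\delta_j},\frac{w-w^j}{\varepsilon_j}\Big),\qquad \phi=\kappa\sum_{j\ge1}2^{-j}\phi_j.$$

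Since $|\phi_j|+|\phi_j'|\le C\delta_j$, the series converges in $C^1$. Choose $\kappa>0$ so small that $\|f'-I\|\le1/2$.

Let $M_j$ be a Lipschitz constant of $\sum_{i<j}2^{-i}\partial_w\phi_i$. Between $q_j$ and $q_j+(0,\varepsilon_j)$, the $j$th term of $\partial_w\phi/\kappa$ changes by $4^{-j}$. The later terms together change by at most $\frac23 4^{-j}$. The difference quotient of $\partial_w\phi/\kappa$ thus has modulus at least $4^{-j}/(3\varepsilon_j)-M_j$. Choose the $\varepsilon_j$ inductively so that this exceeds $j$. Then $R^{\rm Lip}=0$ at every accumulation point of $(q_j)$ in $D$.

Let $X$ be the set of $z$ with $|z-q_j|<2\delta_j$ for infinitely many $j$. It has Hausdorff dimension zero, because $\sum\delta_j^t<\infty$ for every $t>0$. Fix $z\notin X$. For all but finitely many $j$ we have $|x-z|\ge\delta_j$ on the support of $\phi_j$, and therefore

$$|\phi_j'(x)-\phi_j'(z)|\le C|x-z|\qquad\text{for all }x.$$

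The remaining terms are smooth with compact support. Summing gives $R_1^{\rm cen}(z)>0$ for $z\in D\setminus X$. In case (c), $R^{\rm Lip}=0$ throughout $D$, so $R_1^{\rm rad}=0$ almost everywhere by Theorem 5.1(b). This proves (c).

In case (b), let $z\in(D\cap\Pi)\setminus X$. We have $|\partial_w^2\phi_j|\le C\delta_j/\varepsilon_j$, the other second derivatives of $\phi_j$ are bounded by $C$, and $|w|\le\varepsilon_j$ on its support. For the same indices $j$ as before, and $x$ in that support,

$$|\phi_j''(x)(x-z)|\le C(|x-z|+\delta_j)\le2C|x-z|.$$

Integrating along rays from $z$ and summing gives $R_1^{\rm rad}(z)>0$. □

**Remark 5.1.** Section 6 of [2] infers from a scalar example that both weak conditions are essentially weaker than (2.1). That example separates only the center condition from the other two. Theorem 5.2(b) supplies the separation for the radius condition when $n\ge2$, and Theorem 5.1 shows that it is exceptional. Indeed, $f(S)$ has measure zero. So for almost every right-hand side, [2, Theorem 3.1] applies at a root only if the classical estimate (1.3) applies there too.

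## 6. Discussion of the assumptions

*The center criterion.* For a given $L$, criterion (2.5) cannot be relaxed. Suppose it fails at an interior point $r$ of the interval on which $L$ is given, and that $\omega(r)<1$. Then

$$(1+v)\Big(1+\frac1r\int_0^r\omega(u)\,du\Big)>2(1-\omega(r)).$$

Choose an even continuous function $\chi$ with $|\chi(t)|\le\omega(|t|)$ and $\chi(r)=-\omega(r)$, whose integral over $[0,r]$ is close to that of $\omega$. For $0\le\kappa\le1$, the scalar function $f_\kappa(x)=x+\kappa\int_0^x\chi$ satisfies (2.3). The quantity

$$\frac{(1+v)f_\kappa(r)}{r f_\kappa'(r)}$$

is less than $2$ at $\kappa=0$ and greater than $2$ at $\kappa=1$, so it equals $2$ for some $\kappa$. With $x_0=r$, $P_k=1$ and $r_k=-vf_\kappa(x_k)$, both methods then produce $x_k=(-1)^kr$.

For constant $L$ this gives cycles just outside the radius $2(1-v)/(L(5+v))$. The larger radius $2(1-v)/(L(5-v))$ of [2, Corollary 5.2] is therefore incorrect for $0<v<1$. That corollary comes from [2, Theorem 5.1], whose proof uses an estimate, (2.10) there, derived under the radius condition. For $v=0$ the two radii agree.

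*The dimension.* Theorem 3.2 needs $n\ge2$. For $n=1$, the radius condition with a constant $L$ is the ordinary Lipschitz condition. The bound $L(u)\le\alpha/(r-u)$ then gives $R_1^{\rm rad}\le2R^{\rm Lip}$ for every $C^1$ function. We do not claim that the factor $n^2$ in (5.1) is optimal.

*Certified and true radii.* Our bounds concern what the stated hypotheses certify. The true convergence ball cannot be bounded in terms of a certified one and the degree. For $f(x)=x+x^3$, every inexact Newton step satisfies $|x_{k+1}|\le\frac{2+v}{3}|x_k|$, so the method converges globally, although $R^{\rm B}=1/\sqrt3$. By (4.4), a theorem that improves $R^{\rm CL}$ by more than $1+(d-1)/\alpha$ for some system of degree $d$ must certify a ball on which $\|E\|$ exceeds $1$.
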